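# Local minimizers of KLAP: the exact worst-case $\mathcal H_2$-error without feedthrough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method KLAP of Nicodemus, Voigt, Gugercin, and Unger passivates a stable linear system by minimizing the $\mathcal H_2$-error over a Lur'e factor with one column per port. Its authors state that, without feedthrough, all local minimizers are global. We show that this fails for one-ports of order three, and we determine the best guarantee that can replace it. For controllable systems without feedthrough and the unweighted norm, we bound the relative error at every second-order critical point by an explicit function of the optimal relative error. The bound holds for all orders and port numbers, and local minimizers of third-order one-ports approach it at every point. In particular, as the optimal relative error tends to zero, the worst relative error of a local minimizer tends to $\sqrt{2/3}$. For $m\ge2$ ports and $r\ge m$ columns, still without feedthrough, the worst ratio of the norms of the optimal and a locally optimal model lies between $1+\lfloor m/2\rfloor/r$ and $1+(m+1)/r$. If the feedthrough has positive definite symmetric part, the relative error of KLAP's local minimizers is unbounded.

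**Keywords:** passivation, Lur'e equations, $\mathcal H_2$-optimization, non-global local minimizers, worst-case bounds

**AMS subject classification:** 90C26, 93B30, 93C05

## 1. Introduction

Models of passive devices often lose passivity during fitting or order reduction. The usual repair is a small change of the output matrix [4]. Consider

$$\Sigma:\quad \dot x=Ax+Bu,\quad y=Cx+Du,\qquad G(s)=C(sI_n-A)^{-1}B+D,$$

with real matrices, $n$ states, and $m$ ports. Throughout, $A$ is Hurwitz, $(A,B)$ is controllable, $D+D^{\mathsf T}\succeq0$, and $\Sigma$ is not passive. Let $G_\star$ be the transfer function of the passive system $(A,B,\widehat C,D)$ closest to $\Sigma$ in the unweighted $\mathcal H_2$-norm.

Nicodemus, Voigt, Gugercin, and Unger [10] seek $G_\star$ by unconstrained optimization. For $r\ge m$, put $M=[(D+D^{\mathsf T})^{1/2},\,0]\in\mathbb R^{m\times r}$. For $L\in\mathbb R^{n\times r}$, define

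$$\widehat C(L)=B^{\mathsf T}X+ML^{\mathsf T},\qquad\text{where}\quad A^{\mathsf T}X+XA=-LL^{\mathsf T}.$$

The system $(A,B,\widehat C(L),D)$ is passive. Writing $G_L$ for its transfer function, one minimizes

$$\mathcal J(L)=\|G-G_L\|_{\mathcal H_2}^2 .$$

Their method KLAP is the case $r=m$. We admit larger $r$ to measure what additional columns can achieve.

Since $\mathcal J$ is not convex, the quality of its local minimizers matters. We measure it by

$$e(L)=\frac{\|G-G_L\|_{\mathcal H_2}}{\|G-D\|_{\mathcal H_2}},\qquad e_\star=\frac{\|G-G_\star\|_{\mathcal H_2}}{\|G-D\|_{\mathcal H_2}}.$$

The trivial choice $L=0$ gives $e(0)=1$. According to [10, Prop. 3.7], every local minimizer has $e(L)=e_\star$ if $M=0$. The proof given there uses a convex combination of two matrices $LL^{\mathsf T}$. Such a combination can have rank $2m$, so it need not have a factor with $m$ columns. We show that the statement itself is false and quantify how much of it survives.

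The paper contains four results.

1. For $M=0$, every second-order critical point satisfies
$$e(L)^2\le\Gamma(e_\star),\qquad \Gamma(\epsilon):=\frac23+\frac{\epsilon}{6}\Big(\sqrt{8+\epsilon^2}-\epsilon\Big),$$
regardless of $n$, $m$, and the poles (Theorem 3.1).
2. This bound is best possible at every $\epsilon\in[0,1]$, already for $n=3$ and $m=r=1$ (Theorem 3.2). In Example 3.4, the optimal error is $1.6\%$ and a strict local minimizer has error $81.7\%$.
3. For $M=0$ and $m\ge2$, neither many ports nor a fixed number of extra columns removes the defect. The worst ratio $\|G_\star-D\|_{\mathcal H_2}/\|G_L-D\|_{\mathcal H_2}$ at a local minimizer is $1+\Theta(m/r)$ (Theorems 3.1 and 4.1).
4. For $D+D^{\mathsf T}\succ0$ and $r=m$, the relative error of local minimizers is unbounded, even at points where KLAP's restart step fails (Theorem 4.2).

### 1.1. Literature review and state of the art

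The parameterization is a Burer–Monteiro factorization [2]. Non-global local minimizers with $M\neq0$ are exhibited in [10, Sec. 3.3.2], without a worst-case analysis.

For sums of squares of real univariate polynomials, Legat, Yuan, and Parrilo [6] prove that two squares exclude non-global second-order critical points. Blekherman, Sinn, Velasco, and Zhang [1] show that matrix polynomials admit non-global local minimizers on the boundary of the cone. Section 4.1 uses such boundary points too. Their general existence theorem places the target sufficiently close to the local minimizer, whereas we ask how far away it can be.

The closest precursor of our upper bound is McRae's analysis of least squares with semidefinite measurements [8]. The technique in Lemma 2.1, which tests the Hessian with a comparison factor and sums over directions, is known from that work. Related averaging gives $O(1/r)$ optimality gaps for semidefinite programs with diagonal constraints [7, 9]. These works do not identify what can occur for the $\mathcal H_2$-norm, where the poles determine both the admissible factors and the metric. The sharp bound and the systems that approach it are the new part here.

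### 1.2. Organization of the manuscript

Section 2 moves the problem to the frequency domain. Section 3 determines the worst case for $M=0$. Section 4 treats multiports and feedthrough, and Section 5 concludes.

### 1.3. Notation

For matrix functions on the imaginary axis, put

$$\langle F_1,F_2\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\operatorname{tr}\big(F_1(\mathrm i\omega)^{\mathsf H}F_2(\mathrm i\omega)\big)\,\mathrm d\omega,$$

with norm $\|\cdot\|$. The pointwise Euclidean or Frobenius norm is $|\cdot|$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. A local minimizer is *nondegenerate* if its Hessian is positive definite.

## 2. Preliminaries and optimality conditions

### 2.1. Popov functions and spectral factors

Let $\Phi=G+G^{\mathsf H}$ on the imaginary axis, and define $\Phi_L$ and $\Phi_\star$ likewise. The identity $LL^{\mathsf T}=(\mathrm i\omega I-A)^{\mathsf H}X+X(\mathrm i\omega I-A)$ gives

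$$\Phi_L=W^{\mathsf H}W,\qquad W(s)=M^{\mathsf T}+L^{\mathsf T}(sI-A)^{-1}B.$$

By controllability, $W$ determines $L$. For stable, strictly proper $H$, Cauchy's theorem gives $\langle H,H^{\mathsf H}\rangle=0$. Hence $\|H+H^{\mathsf H}\|^2=2\|H\|^2$, and

$$\mathcal J(L)=\tfrac12\|W^{\mathsf H}W-\Phi\|^2. \tag{2.1}$$

We use the following form of the KYP lemma [10, Sec. 2]. Under our assumptions, $(A,B,\widehat C,D)$ is passive if and only if its Popov function is positive semidefinite on the imaginary axis. This holds if and only if $\widehat C=\widehat C(L)$ for some $L$ with $m$ columns.

Thus $\mathcal K=\{\Phi_L\}$ is closed, convex, and independent of $r\ge m$, and $\Phi_\star$ is the projection of $\Phi$ onto $\mathcal K$. If $M=0$, the Popov functions of all systems $(A,B,\widehat C,D)$ form a finite-dimensional vector space $\mathcal V$, and $\mathcal K$ is a cone in $\mathcal V$. The projection $\Phi_\star\in\mathcal K$ is then characterized by

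$$\langle\Phi-\Phi_\star,\Phi_\star\rangle=0,\qquad \langle\Phi-\Phi_\star,\Psi\rangle\le0\quad\text{for all }\Psi\in\mathcal K. \tag{2.2}$$

### 2.2. Second-order critical points

**Lemma 2.1.** *Let $M=0$ and let $L$ be a second-order critical point. Then $\langle\Phi,\Phi_L\rangle=\|\Phi_L\|^2$, and*

$$r\,\langle\Phi-\Phi_L,\Psi\rangle\le\big\langle(\operatorname{tr}\Phi_L)I_m+\Phi_L,\Psi\big\rangle\quad\text{for all }\Psi\in\mathcal K. \tag{2.3}$$

*Proof.* Differentiating $\mathcal J(hL)$ at $h=1$ gives the first claim. If $W$ is replaced by $W+hV$, the coefficient of $h^2$ in (2.1) is

$$\langle\Phi_L-\Phi,V^{\mathsf H}V\rangle+\tfrac12\|W^{\mathsf H}V+V^{\mathsf H}W\|^2\ \ge\ 0.$$

Let the only nonzero row of $V$ be the $i$-th, equal to $\varphi=l^{\mathsf T}(sI-A)^{-1}B$ with $l\in\mathbb R^n$. With $w_i$ the $i$-th row of $W$, we have pointwise

$$\tfrac12|w_i^{\mathsf H}\varphi+\varphi^{\mathsf H}w_i|^2=|w_i|^2|\varphi|^2+\operatorname{Re}\big((\varphi w_i^{\mathsf H})^2\big)\le|w_i|^2|\varphi|^2+|\varphi w_i^{\mathsf H}|^2.$$

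Summing over $i=1,\dots,r$ proves (2.3) for $\Psi=\varphi^{\mathsf H}\varphi$. Every element of $\mathcal K$ is a sum of such terms. ∎

The first claim gives $\mathcal J(L)=\|G-D\|^2-\|G_L-D\|^2$. Among critical points, a smaller error therefore means a larger norm $\|G_L-D\|$.

## 3. The worst local minimizer for $M=0$

### 3.1. An order-independent guarantee

**Theorem 3.1.** *Let $D+D^{\mathsf T}=0$ and $r\ge m$. Every second-order critical point $L$ of $\mathcal J$ satisfies*

$$e(L)^2\le\Gamma(e_\star)\qquad\text{and}\qquad \|G_\star-D\|\le\Big(1+\frac{m+1}{r}\Big)\|G_L-D\|. \tag{3.1}$$

*Proof.* Scale so that $\|\Phi\|=1$. Put $a=\|\Phi_\star\|$, $b=\|\Phi_L\|$, and $u=\langle\Phi_L,\Phi_\star\rangle$. By (2.2) and Lemma 2.1,

$$\langle\Phi,\Phi_\star\rangle=a^2,\qquad b^2=\langle\Phi,\Phi_L\rangle\le u\le ab.$$

The map $F\mapsto\frac2m(\operatorname{tr}F)I_m-F$ is a reflection and preserves the norm. Therefore $\langle(\operatorname{tr}\Phi_L)I_m,\Phi_\star\rangle\le\frac m2(u+ab)$. Now (2.3) with $\Psi=\Phi_\star$ yields

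$$a^2\le\Big(1+\frac1r\Big)u+\frac m{2r}(u+ab). \tag{3.2}$$

With $u\le ab$, this proves the second inequality in (3.1).

We next show that $a^2\le3u$. For $m=1$, this follows directly from (2.3). For $m\ge2$, (3.2) gives $a^2\le2u+ab/2$, which suffices if $b\le2a/3$. If $b>2a/3$, then $3u\ge3b^2\ge a^2$.

Thus $\langle\Phi_\star,\Phi-3\Phi_L\rangle\le0$, and the Cauchy–Schwarz inequality gives

$$1-3b^2=\langle\Phi,\Phi-3\Phi_L\rangle\le\langle\Phi-\Phi_\star,\Phi-3\Phi_L\rangle\le e_\star\sqrt{1+3b^2}.$$

Since $e(L)^2=1-b^2$, this reads

$$3e(L)^2-2\le e_\star\sqrt{4-3e(L)^2}. \tag{3.3}$$

The left side increases with $e(L)$, the right side does not, and they agree at $e(L)^2=\Gamma(e_\star)$. ∎

### 3.2. Sharpness in order three

**Theorem 3.2.** *Let $\epsilon\in[0,1]$. There is a sequence of minimal non-passive systems with $n=3$, $m=r=1$, and $D=0$, with nondegenerate local minimizers $L$, along which*

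$$e_\star\to\epsilon,\qquad e(L)^2\to\Gamma(\epsilon).$$

*For $\epsilon=1$, the sequence can be chosen so that also $\|G_\star\|/\|G_L\|\to3$.*

The construction rests on a quadrature rule that turns $\mathcal J$ into a sum of three squares. Rules of this kind go back to Clark [3]. We give a direct proof.

**Lemma 3.3.** *Let $a>0$ and $0<\tau<1$. Then $d(s)=s(s^2+1)+a(s^2+\tau)$ is Hurwitz, and every polynomial $f$ of degree at most four satisfies*

$$\frac1{2\pi}\int_{\mathbb R}\frac{f(\omega^2)}{|d(\mathrm i\omega)|^4}\,\mathrm d\omega=\frac1{4a^3}\left(\frac{f(0)}{\tau^3}+\frac{a^2f(\tau)}{\tau^2(1-\tau)^3}+\frac{f(1)}{(1-\tau)^3}\right).$$

*Proof.* Stability follows from the Routh–Hurwitz criterion. Let $d_{\rm e}$ and $d_{\rm o}$ be the even and odd parts of $d$. With $s=\mathrm i\omega$, the integrand is

$$\frac{f(-s^2)}{d(s)^2d(-s)^2}=\frac{f(-s^2)}{4d_{\rm e}(s)d_{\rm o}(s)}\left(\frac1{d(-s)^2}-\frac1{d(s)^2}\right).$$

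Move the line of integration slightly to the right. Both terms on the right are $O(|s|^{-3})$. The second has no pole to the right of the line and contributes zero. To the left of the line, the first has at most simple poles at $0$, $\pm\mathrm i\sqrt\tau$, and $\pm\mathrm i$. Its residue is $f(-s^2)/(4d_{\rm o}'d_{\rm e}^3)$ at a zero of $d_{\rm o}$, and $f(-s^2)/(4d_{\rm e}'d_{\rm o}^3)$ at a zero of $d_{\rm e}$. The five residues add up to the stated value. ∎

*Proof of Theorem 3.2.* **Choice of the poles.** Fix $\mu\in(0,\frac12)$, and assign to the points $y=-1,0,1$ the probabilities

$$\pi_-=\frac{(1-\mu)(1-2\mu)}6,\qquad \pi_0=\frac{2(1-\mu^2)}3,\qquad \pi_+=\frac{(1+\mu)(1+2\mu)}6.$$

The mean is $\mu$. The second, third, and fourth central moments are $\sigma^2:=(1-\mu^2)/3$, $0$, and $\sigma^2(1-3\mu^2)$. With $x=(y-\mu)/\sigma$, the functions $1$, $x$, and $x^2-1$ are therefore orthogonal. Their squared norms are $1$, $1$, and

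$$\kappa=\frac{2(1-4\mu^2)}{1-\mu^2},$$

which takes every value in $(0,2)$ as $\mu$ varies.

Define $\tau\in(0,\frac12)$ and $a>0$ by

$$\tau=\frac{\pi_-}{\pi_-+\pi_+},\qquad 16a^2\tau^2(1-\tau)=\frac{\pi_0}{\pi_-+\pi_+}.$$

Take $d$ from Lemma 3.3 and a companion pair with $(sI-A)^{-1}B=(1,s,s^2)^{\mathsf T}/d(s)$. With $t=\omega^2$, put

$$g(t)=\tau+(1-2\tau)t,\qquad y(t)=\frac{t-\tau}{g(t)},\qquad x(t)=\frac{y(t)-\mu}{\sigma},\qquad \Phi_0=\frac{g^2}{|d|^2}.$$

The space $\mathcal V$ has dimension three, so it consists of all functions $f(t)/|d|^2$ with $\deg f\le2$. Equivalently, it consists of all $\Phi_0\,q(x)$ with $\deg q\le2$.

At $t=0,\tau,1$, the function $y$ equals $-1,0,1$, and $g$ equals $\tau$, $2\tau(1-\tau)$, $1-\tau$. After multiplication by $g^4$, the weights in Lemma 3.3 are in the proportion

$$\tau:16a^2\tau^2(1-\tau):(1-\tau)\;=\;\pi_-:\pi_0:\pi_+ .$$

Consequently,

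$$\big\|\Phi_0\big(c_0+c_1x+c_2(x^2-1)\big)\big\|^2=\|\Phi_0\|^2\,(c_0^2+c_1^2+\kappa c_2^2). \tag{3.4}$$

**The local minimizer.** The polynomials $g$ and $g_1:=gx$ form a basis of the affine functions of $t$. Expand $t$ in $g^2$, $gg_1$, and $g_1^2$. Evaluating at the root of $g$, which is negative, shows that the coefficient of $g_1^2$ is negative. So there are $c>0$ and $q_0,q_1\in\mathbb R$ with

$$ct=g^2\big(q_0+q_1x-(x^2-1)\big).$$

Introduce linear coordinates $(\alpha,\beta,\gamma)$ for $L$ by

$$W(s)=\frac{\alpha g(-s^2)+\beta g_1(-s^2)+\gamma\sqrt c\,s}{d(s)}.$$

Choose $\lambda\in(1,2/\kappa)$, and let $C$ be the output matrix with

$$\Phi=\Phi_0\big(1+\lambda(x^2-1)\big).$$

The function $x$ vanishes at some $t_0\in(\tau,1)$. There $\Phi$ is negative, so $\Sigma$ is not passive. By (2.1) and (3.4),

$$\frac{2\mathcal J}{\|\Phi_0\|^2}=(\alpha^2+\beta^2+q_0\gamma^2-1)^2+(2\alpha\beta+q_1\gamma^2)^2+\kappa(\beta^2-\gamma^2-\lambda)^2. \tag{3.5}$$

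The second-order Taylor polynomial at $(1,0,0)$ is

$$\kappa\lambda^2+4(\alpha-1)^2+(4-2\kappa\lambda)\beta^2+2\kappa\lambda\gamma^2.$$

Hence $(1,0,0)$ is a nondegenerate local minimizer $L$, with $\Phi_L=\Phi_0$.

**The global minimum.** Put $\varsigma=(1+\kappa\lambda)/(1+\kappa)>1$. The function $\varsigma x^2\Phi_0$ lies in $\mathcal K$. For $\deg q\le 2$, (3.4) gives

$$\langle\Phi-\varsigma x^2\Phi_0,\ \Phi_0\,q(x)\rangle=-(\varsigma-1)\,q(0)\,\|\Phi_0\|^2.$$

This vanishes for $q=\varsigma x^2$. It is nonpositive if $\Phi_0q(x)\in\mathcal K$, because evaluation at $t_0$ then gives $q(0)\ge0$. By (2.2), $\Phi_\star=\varsigma x^2\Phi_0$. It follows that

$$e(L)^2=\frac{\kappa\lambda^2}{1+\kappa\lambda^2},\qquad e_\star^2=\frac{\kappa(\lambda-1)^2}{(1+\kappa)(1+\kappa\lambda^2)},\qquad \frac{\|G_\star\|}{\|G_L\|}=\frac{1+\kappa\lambda}{\sqrt{1+\kappa}}.$$

As $\lambda\uparrow2/\kappa$, these quantities tend to

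$$\frac4{4+\kappa},\qquad\frac{(2-\kappa)^2}{(1+\kappa)(4+\kappa)},\qquad\frac3{\sqrt{1+\kappa}}.$$

The first two limits satisfy (3.3) with equality, and the second takes every value in $(0,1)$. Letting $\kappa\to2$ or $\kappa\to0$ gives the endpoints $\epsilon=0,1$ and the ratio $3$.

Finally, an arbitrarily small change of $C$ makes the realization minimal. Non-passivity and nondegenerate local minimizers persist under such a change, and the three quantities vary continuously. ∎

The factor $W$ at this local minimizer has two simple real zeros $\pm z$, which are double zeros of $W(-s)W(s)$. Moving towards the target would split these double zeros into non-real pairs. A real factor close to $W$ cannot do so, since its own zeros stay real.

**Example 3.4.** Take $\mu=1/7$ and $\lambda=31/30$, so that $\kappa=15/8$. After rescaling frequency and gain, the system is

$$A=\begin{bmatrix}0&1&0\\0&0&1\\-750&-150&-17\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad C=\begin{bmatrix}6150&15&96\end{bmatrix},\quad D=0.$$

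The point $L=(1500,0,-14)^{\mathsf T}$ is a nondegenerate local minimizer.

| | output matrix | relative error |
|---|---|---|
| local minimizer | $[1500,\ 480,\ 34]$ | $\sqrt{961/1441}\approx0.817$ |
| global minimizer | $\frac{47}{46}[6000,\ 30,\ 94]$ | $\sqrt{8/33143}\approx0.016$ |

No one-port of smaller order with $D=0$ has a non-global local minimizer. For $n\le2$, the numerator of $W$ is $p_0+p_1s$, and $\mathcal J$ is a convex function of $(p_0^2,p_1^2)$. Since squaring is an open map onto $[0,\infty)$, local minimizers are global.

### 3.3. Optimality gap and random initialization

**Corollary 3.5.** *Over all systems with $D+D^{\mathsf T}=0$ and all local minimizers of KLAP,*

$$\sup\frac{\mathcal J(L)-\min\mathcal J}{\|G-D\|^2}=\frac83\big(2-\sqrt3\big)\approx0.7145.$$

*Proof.* The quotient equals $e(L)^2-e_\star^2$, so we may assume $e(L)^2>2/3$. With $v=\sqrt{4-3e(L)^2}$, (3.3) gives $e_\star\ge2/v-v>0$. Hence

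$$e(L)^2-e_\star^2\le\frac{16}3-\frac{4v^2}3-\frac4{v^2}\le\frac{16}3-\frac8{\sqrt3}.$$

Equality holds for $v^2=\sqrt3$ and $e_\star=2/v-v$. Theorem 3.2 approaches this point. ∎

**Corollary 3.6.** *Each system with objective (3.5) has realizations in which the flow $\dot L=-\nabla\mathcal J(L)$, started at a standard Gaussian vector, converges to one of the non-global minimizers $(\alpha,\beta,\gamma)=(\pm1,0,0)$ with probability arbitrarily close to one.*

*Proof.* Choose state coordinates such that $(\alpha,\beta,\gamma)=(l_1,\delta l_2,\delta l_3)$, where the $l_j$ are the entries of $L$. In $(\alpha,\beta,\gamma)$, the vector field is $-\operatorname{diag}(1,\delta^2,\delta^2)\nabla\mathcal J$. By (3.5), the trajectory for $\delta=0$ and $l_1\ne0$ tends to $(\operatorname{sign}l_1,0,0)$.

This point has an open neighborhood that is a bounded component of a sublevel set and whose closure contains no other critical point. For a fixed initial $L$ and all small $\delta>0$, the trajectory enters that neighborhood by continuous dependence. It then stays there and converges to the minimizer. Dominated convergence as $\delta\to0$ proves the claim. ∎

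## 4. Multiports, wider factors, and feedthrough

### 4.1. Case $M=0$ with several ports

**Theorem 4.1.** *Let $r\ge m\ge2$, $k=\lfloor m/2\rfloor$, and $D=0$. For each of the following statements, there is a sequence of non-passive $m$-port systems with local minimizers $L\in\mathbb R^{n\times r}$ that satisfies it.*

(i) $e_\star\to0$ *and* $e(L)^2\to\dfrac{k(m-k)}{r^2+k(m-k)}$.

(ii) $\liminf\|G_\star\|/\|G_L\|\ge1+k/r$.

For KLAP itself, the limit in (i) is at least $2/11$ for every $m\ge2$. By (ii), the term $(m+1)/r$ in (3.1) has the right order in both $m$ and $r$.

*Proof.* Put $\psi=\sqrt2/(s+1)$ and $\zeta=(1-s)/(1+s)$. For $\omega=\tan(\theta/2)$, we have $\zeta=\mathrm e^{-\mathrm i\theta}$ and $|\psi|^4\mathrm d\omega=(1+\cos\theta)\,\mathrm d\theta$. Hence

$$\big\||\psi|^2\zeta^i\big\|=1,\qquad\big\langle|\psi|^2\zeta^i,|\psi|^2\zeta^j\big\rangle=0\quad\text{if }|i-j|\ge2. \tag{4.1}$$

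Attach to port $j$ a controllable Jordan block of size $N_j+1$ with eigenvalue $-1$. The admissible factors are then $W=\psi Y(\zeta)$, where $Y$ is any real $r\times m$ polynomial matrix whose $j$-th column has degree at most $N_j$.

By the Schur–Horn theorem [5], some real $r\times r$ orthogonal projector of rank $k$ has constant diagonal $k/r$. Write it as $QQ^{\mathsf T}$ with $Q^{\mathsf T}Q=I_k$. Put $h=2r-2$ and $P=\operatorname{diag}(1,\zeta^2,\dots,\zeta^h)\,Q$. Then $P^{\mathsf H}P=I_k$, and for constant matrices $Z$ with $r$ rows, (4.1) gives

$$\big\||\psi|^2P^{\mathsf H}Z\big\|^2=\frac kr|Z|^2. \tag{4.2}$$

Fix $0<c<k/r$ and $\varepsilon>0$.

**(i)** Take $N_j=h$ for $j\le k$ and $N_j=0$ otherwise. Give port $m$ one more state with transfer function $\chi=\sqrt2\,\eta^{3/4}/(s+\eta)$, where $0<\eta<1$. Then $\||\chi|^2\|=1$ and $\|\chi\|^2=\sqrt\eta$. With $v$ the last unit vector of $\mathbb R^{m-k}$, the admissible factors are

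$$W=[\psi P',\,Y],\qquad Y=\psi Z+\chi\,zv^{\mathsf T},$$

where $P'$ is an $r\times k$ polynomial matrix of degree at most $h$, $Z\in\mathbb R^{r\times(m-k)}$, and $z\in\mathbb R^r$. Choose the target

$$\Phi=\operatorname{diag}(|\psi|^2I_k,\ \Phi_2)\in\mathcal V,\qquad\Phi_2=c|\psi|^2I_{m-k}-\varepsilon|\chi|^2vv^{\mathsf T}.$$

Its distance to $\mathcal K$ is at most $\varepsilon$. For small $\eta$ it is indefinite at $\omega=0$, so the system is not passive.

Let $L$ correspond to $[\psi P,0]$, and let $L'$ correspond to a general $W$. Dropping two squares from (2.1) gives

$$\mathcal J(L')-\mathcal J(L)\ge\|\bar\psi P'^{\mathsf H}Y\|^2-\langle\Phi_2,Y^{\mathsf H}Y\rangle. \tag{4.3}$$

The right side is a quadratic form in $(Z,z)$. As $\eta\to0$, the integrals $\int|\psi|^j|\chi|^{4-j}\,\mathrm d\omega$ for $j=1,2,3$ tend to zero by the Cauchy–Schwarz inequality. For $P'=P$, the form therefore tends to $(k/r-c)|Z|^2+\varepsilon|z|^2$. So for fixed small $\eta$, it is positive definite for all $P'$ near $P$, and $L$ is a local minimizer. Moreover,

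$$e(L)^2\to\frac{(m-k)c^2+\varepsilon^2}{k+(m-k)c^2+\varepsilon^2}\quad(\eta\to0),\qquad e_\star\le\frac{\varepsilon}{\sqrt k}.$$

Let $\varepsilon\to0$ and $c\to k/r$.

**(ii)** Take all $N_j$ equal to $N=2h+2$. Put $\nu=2N-h$ and $S=[I_k,0]\in\mathbb R^{k\times(m-k)}$. For $W=\psi[Y_1,Y_2]$, where $Y_1$ has $k$ columns, write

$$U=Y_2-\varepsilon\zeta^{N-h}Y_1S=\sum_{j=0}^{\nu}U_j\zeta^j.$$

For $t>0$, define

$$\ell(W^{\mathsf H}W)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(t+\big(2t+c\varepsilon^{-2}\big)\cos\nu\theta\Big)|U|^2\,\mathrm d\theta=t\,\ell_0(W)+c\varepsilon^{-2}\operatorname{tr}(U_0^{\mathsf T}U_\nu),$$

where $\ell_0(W)=|U_0+U_\nu|^2+\sum_{0<j<\nu}|U_j|^2$. Since $U$ is $W$ times a fixed matrix function, the integrand is linear in $W^{\mathsf H}W$. Thus $\ell$ is a linear functional on $\mathcal V$. Let $H\in\mathcal V$ represent it.

The form $\ell_0$ vanishes exactly when $U=U_0(1-\zeta^\nu)$. Comparing coefficients, this means

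$$[Y_1,Y_2]=P'T_0+ZT_1,\qquad T_0=[I_k,\ \varepsilon\zeta^{N-h}S],\quad T_1=[\zeta^NI_k,\ \varepsilon S],$$

with $\deg P'\le h$ and constant $Z$. For such factors, $U=\varepsilon ZS(1-\zeta^\nu)$ and $\ell=-c|Z|^2$.

Let $L$ correspond to $\psi PT_0$, and choose the target $\Phi=\Phi_L-H$. Since $\ell(\Phi_L)=0$,

$$\mathcal J(L')-\mathcal J(L)=\tfrac12\|\Phi_{L'}-\Phi_L\|^2+\ell(\Phi_{L'}). \tag{4.4}$$

Write the factor of $L'$ as $\psi(P'T_0+ZT_1+V)$, with $V$ in a fixed complement of the null space of $\ell_0$. Let $|V|$ be the norm of its coefficients. There are positive constants $K_0,K_1$, independent of $t$, with

$$\ell(\Phi_{L'})\ge(K_0t-K_1)|V|^2-K_1|V||Z|-c|Z|^2. \tag{4.5}$$

Put $\varrho=|L'-L|\le1$. The leading $k\times k$ block of $\Phi_{L'}-\Phi_L$ is

$$|\psi|^2\Big[(P'^{\mathsf H}P'-I_k)+\big(\zeta^NP^{\mathsf H}Z+\zeta^{-N}Z^{\mathsf T}P\big)+O(|V|+\varrho|Z|)\Big].$$

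The first term contains only powers $\zeta^j$ with $|j|\le h$, and the second only powers with $|j|\ge h+2$. By (4.1) and (4.2), their contributions are orthogonal, and the second has squared norm $2k|Z|^2/r$. Thus for $c<c'<k/r$ and small $\varrho$,

$$\tfrac12\|\Phi_{L'}-\Phi_L\|^2\ge c'|Z|^2-K_2|V|^2,$$

with $K_2$ independent of $t$. Together with (4.4) and (4.5), this shows that $L$ is a local minimizer for all large $t$. As $t\to\infty$, we have $\|\Phi\|\to\infty$, whereas (2.3) with $\Psi=\Phi_\star$ keeps $\|\Phi_\star\|$ bounded. So the system is not passive for large $t$.

Finally, let $\Psi=|\psi|^2T_1^{\mathsf H}T_1\in\mathcal K$. Then

$$\|\Psi\|=\|\Phi_L\|=\sqrt k\,(1+\varepsilon^2),\qquad\langle\Phi_L,\Psi\rangle=k(1+\varepsilon^4),\qquad\ell(\Psi)=-ck.$$

By (2.2), $\|\Phi_\star\|\|\Psi\|\ge\langle\Phi,\Psi\rangle\ge k(1+c)$. Therefore $\|G_\star\|/\|G_L\|\ge(1+c)/(1+\varepsilon^2)^2$. Let $\varepsilon\to0$ and $c\to k/r$. ∎

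### 4.2. Case $D+D^{\mathsf T}\succ0$

To leave a suspected non-global minimizer, KLAP tries the step

$$\widehat C\leftarrow\widehat C-2\alpha(\widehat C-C)\mathcal P, \tag{4.6}$$

where $\mathcal P$ is the controllability Gramian. If the result is not passive, the algorithm of [10, Sec. 3.5] returns the current minimizer.

**Theorem 4.2.** *Let $r=m$, fix $D$ with $D+D^{\mathsf T}\succ0$, and let $K>0$. There is a controllable non-passive system of order three with feedthrough $D$ and a local minimizer $L$ with $e(L)>K$. In a realization with $\mathcal P=I$, the step (4.6) from $\widehat C(L)$ gives a non-passive system for every $\alpha>0$.*

*Proof.* By scaling and an orthogonal change of ports, assume $D+D^{\mathsf T}=\operatorname{diag}(1,R)$ with $R\succeq I$.

First let $m=1$. Take a controllable pair with characteristic polynomial $(s^2+\sqrt2s+1)(s+\eta)$, and let $G=D-\eta/(s+\eta)$. With $b=\eta^2/(\omega^2+\eta^2)$, we have

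$$\Phi=1-2b,\qquad \Phi(0)=-1,\qquad \|G-D\|^2=\eta/2.$$

Write the monic numerator of $W$ as $(s^2+p_1s+p_0)(s+\eta l)$. Near points with $p_0\ne0$ and $l=0$, the two factors are coprime, so $(p_0,p_1,l)$ are local coordinates for $L$. Then

$$\Phi_L-\Phi=(F-1)+b(2-F)+l^2bF,\qquad F=\frac{(p_0-\omega^2)^2+p_1^2\omega^2}{1+\omega^4}. \tag{4.7}$$

For $j=0,1,2$, the integrals $\frac1{2\pi}\int_{\mathbb R}\omega^{2j}(1+\omega^4)^{-2}\mathrm d\omega$ equal $3$, $1$, $1$ times $1/(8\sqrt2)$. Hence

$$8\sqrt2\,\|F-1\|^2=2(p_0^2-1)^2+\big((p_0-1)^2+p_1^2-2\big)^2.$$

On the line $p_1=0$, the $p_0$-derivative of the right side is $4(p_0-1)(3p_0^2-1)$. Since also $(1+1/\sqrt3)^2>2$, the point $(-1/\sqrt3,0)$ is a nondegenerate local minimizer of $\|F-1\|^2$, with positive value. Choose a closed disc $\mathcal D\subset\{p_0<0\}$ around it on which it is the only minimizer.

Since $\|b\|^2=\eta/4$, we have $2\mathcal J(p_0,p_1,0)\to\|F-1\|^2$ uniformly on $\mathcal D$ as $\eta\to0$. For small $\eta$, the minimum of $\mathcal J(\cdot,\cdot,0)$ over $\mathcal D$ is therefore attained in the interior and is bounded away from zero.

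By (4.7), $\mathcal J$ is a quadratic polynomial in $l^2$ with nonnegative leading coefficient. Substituting $\omega=\eta\omega'$ shows that the coefficient of $l^2$ is

$$\langle F-1+b(2-F),\,bF\rangle=\eta\Big(\tfrac12(p_0^2-1)p_0^2+\tfrac14(2-p_0^2)p_0^2+o(1)\Big)=\eta\big(\tfrac14p_0^4+o(1)\big),$$

uniformly on $\mathcal D$. This is positive for small $\eta$. The interior minimizer, together with $l=0$, is thus a local minimizer $L$ of $\mathcal J$, and $e(L)^2=2\mathcal J(L)/\eta\to\infty$.

For $\mathcal P=I$, the step (4.6) produces the Popov function $(1-2\alpha)\Phi_L+2\alpha\Phi$. As $\Phi_L(0)=0$, its value at $\omega=0$ is $-2\alpha<0$.

For $m>1$, pad $B$ and $C$ with zeros. The admissible factors are then

$$W=\begin{bmatrix}w&0\\v&R^{1/2}\end{bmatrix},$$

where $w$ is a one-port factor and $v$ is strictly proper. Let $\Phi_1$ and $\mathcal J_1$ denote the one-port Popov function and objective. Since $\Phi_1\le1$ and $R\succeq I$,

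$$\mathcal J\ge\mathcal J_1(w)+\langle|w|^2-\Phi_1,|v|^2\rangle+\|v\|^2\ge\mathcal J_1(w),$$

with equality for $v=0$. So the local minimizer persists, and the argument for (4.6) applies to the leading entry of the Popov function. ∎

## 5. Conclusions

Without feedthrough, KLAP can have non-global local minimizers, but their relative $\mathcal H_2$-error is bounded independently of the order and the poles. Over all such systems, the exact bound is $e(L)^2\le\Gamma(e_\star)$, and order three suffices to approach it. With $D+D^{\mathsf T}\succ0$, no bound of this kind exists.

We have not determined the exact constants for a fixed $m\ge2$. For nearly passive multiports without feedthrough, Theorem 4.1(i) gives relative errors of order $m/r$, while (3.1) gives only $e(L)^2\le e_\star^2+2(m+1)/r$. It also remains open whether the Riccati-based initialization of [10] can lead to the worst minimizers.
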